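# Persistence of collective oscillations at large in-degree in sparse excitatory-inhibitory spiking networks with Lorentzian heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi, di Volo and Torcini (2021) left open whether the collective oscillations of balanced spiking networks survive in the limit $N\gg K\gg1$, where $N$ is the population size and $K$ the in-degree. We study this question for deterministic quadratic integrate-and-fire neurons on a frozen random graph, with synapses of order $1/\sqrt K$ and Lorentzian initial potentials. A truncated Lorentzian heterogeneity affects the synaptic strengths or the bias currents, rather than the in-degrees.

Taking $N\to\infty$ first, we prove that the population rates obey the rescaled neural mass equations up to a residual $K^{-1/3}$. This holds for as long as the rescaled state stays in a compact set with positive rates. No Poisson, renewal or diffusion approximation is made.

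Two consequences follow. First, suppose the balanced state has two distinct real frequencies with no low-order resonance. It is then locally stable, up to a vanishing error, when the ratio of the two heterogeneities lies strictly inside an explicit window, and unstable when it lies strictly outside. Second, for an open set of $K$-independent parameters near a 1:2 resonance, a network started close enough to a certain periodic orbit oscillates forever. The rate modulation does not vanish as $K\to\infty$, and the frequency grows like $K^{1/4}$. The mean input is negative and of order $\sqrt K$, so the rates stay bounded although they violate the balance equations.

**Keywords:** balanced networks, sparse connectivity, quadratic integrate-and-fire neurons, neural mass models, collective oscillations, reversible systems

## 1 Introduction

The theory of balanced networks explains irregular, low-rate cortical firing by a cancellation. A neuron with $K$ inputs of strength $1/\sqrt K$ receives excitatory and inhibitory currents of order $\sqrt K$. The classical argument says that the rates remain bounded only if these currents cancel at leading order. This gives linear equations for the population rates (van Vreeswijk and Sompolinsky, 1996). Sparse networks also produce collective oscillations (COs), in which each neuron fires much more slowly than the rhythm (Brunel and Hakim, 1999; di Volo and Torcini, 2018).

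Bi et al. (2021) classified such rhythms in excitatory-inhibitory networks of quadratic integrate-and-fire (QIF) neurons. They combined simulations with a neural mass model based on the reduction of Ott and Antonsen (2008) and Montbrió et al. (2015). They found that the frequency grows like $K^{1/4}$, the rates saturate, and the mean input becomes increasingly negative. They suggested that COs eventually disappear, but left the limit $N\gg K\gg1$ undecided. The neural mass model cannot decide it alone, because it omits the current fluctuations due to sparseness. These do not vanish with $K$, and in the simulations they change the phase diagram.

The fluctuations have since been modelled as white noise or Poisson shot noise, and the resulting equations studied by truncation and numerically (Goldobin et al., 2021, 2024; di Volo et al., 2022). Rigorous results concern other settings. Jabin and Zhou (2023) treat sparse networks of stochastic neurons with bounded total synaptic weight. MacLaurin and Vilanova (2024) treat the balanced scaling with all-to-all Poissonian synapses, on bounded time intervals and near an attracting balanced state. Quiñinao and Touboul (2025) prove a strong-coupling result for a one-dimensional model with separable interaction.

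In this work we keep the actual spike trains of the deterministic sparse network. We show that their fluctuations affect the rate equations less than the heterogeneity does, with constants independent of time (Theorem 1). The high-frequency linear response of QIF neurons is known to be insensitive to noise (Fourcaud-Trocmé et al., 2003), and Theorem 1 is a nonlinear, self-consistent counterpart of that fact. We then find the stability thresholds of the balanced state (Theorem 2) and construct COs that persist as $K\to\infty$ (Theorem 3).

Our network differs from the one simulated by Bi et al. in the form of its heterogeneity. To derive their neural mass model, they replace Lorentzian in-degrees by Lorentzian synaptic strengths and replace the sparse graph by global coupling. We adopt the first replacement and keep the sparse graph.

Section 2 defines the network, constructs its limit $N\to\infty$ and describes the neural mass model at large $K$. Section 3 contains the three theorems and their proofs. Section 4 discusses their scope.

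## 2 Models and Macroscopic Indicators

### 2.1 Network model

There are two populations $a\in\{e,i\}$ of $N$ neurons each. Every neuron independently chooses $K$ presynaptic neurons, uniformly, in each population. Let $S_j$ be the counting measure of the spikes of neuron $j$. Let $n_j^b$ be the sum of the spike trains it receives from population $b$. With the membrane time constant as unit of time, a neuron of population $a$ obeys

$$
dv_j=(v_j^2+\sqrt K I_a)\,dt+\frac1{\sqrt K}\sum_bG_{ab}\,dn_j^b+\eta_j\Big(\frac{\Gamma_a}{K}\,dn_j^a+\sigma_a\,dt\Big),
\qquad G=\begin{pmatrix}g_{ee}&-g_{ei}\\ g_{ie}&-g_{ii}\end{pmatrix}. \tag{1}
$$

It spikes when $v_j$ reaches $+\infty$ and restarts from $-\infty$. A pulse received at that instant has no effect. The parameters $I_a$, $g_{ab}>0$ and $\Gamma_a,\sigma_a\ge0$ do not depend on $K$. We always assume $\Gamma_a+\sigma_a>0$.

Write $\mathcal L(w)$ for the Lorentzian law with centre $\operatorname{Re}w$ and half-width $\operatorname{Im}w$. The $\eta_j$ have law $\mathcal L(\mathrm i)$ conditioned on $|\eta_j|\le K^{3/4}$. The initial potentials have law $\mathcal L(w_a^0)$, where

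$$w_a^0=K^{1/4}u_a^0+\mathrm i\pi r_a^0,\qquad r_a^0>0 .$$

All these variables are independent of each other and of the graph. We call $x^0=(r^0,u^0)$ the initial state.

The case $\sigma_a=0$, $\Gamma_a=g_{aa}\Delta_a$ corresponds to in-degrees of half-width $\Delta_a\sqrt K$ in Bi et al. The synapses are normalized to match their neural mass model. As in that model, a fraction $O(K^{-1/2})$ of the neurons then has recurrent synapses of reversed sign. If $\Gamma_a=0$, every synapse has the sign of its presynaptic population.

Throughout, $K$ is large. The constants $c,C>0$ depend neither on $K$ nor on time unless we say so.

### 2.2 Single neuron identities

The first lemma is a form of Lyapunov's classical inequality.

**Lemma 1.** *Let $d\chi=Y\chi^2dt+dQ$, where $Y>0$ and $Q$ is a real measure. In an interval $J$, the solution passes through infinity at most $1+\frac12\big(Q^+(J)\int_JY\big)^{1/2}$ times.*

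*Proof.* Change time so that $Y=1$. Write $\chi=-\dot\psi/\psi$, so that $d\dot\psi=-\psi\,dQ$. Between consecutive zeros $t_1<t_2$, normalize $\psi$ to be positive with maximum 1, attained at $t_0$. Its slope drops by at least $(t_0-t_1)^{-1}+(t_2-t_0)^{-1}$. Hence $(t_2-t_1)\,Q^+((t_1,t_2))\ge4$. Take square roots, sum, and apply Cauchy–Schwarz. ∎

Put $\bar n=(n^e+n^i)/K$. Applied to (1), the lemma gives

$$S(J)\le1+C\big[(\sqrt K+|\eta|)\,|J|\,(|J|+\bar n(J))\big]^{1/2}. \tag{2}$$

The second lemma is the Lorentzian reduction of Montbrió et al. (2015), applied conditionally on the inputs. See Marvel et al. (2009) for the underlying Möbius structure.

**Lemma 2.** *Fix locally finite input trains. For $\operatorname{Im}\eta\ge0$, let $w_\eta$ solve (1) with the complex initial value $w^0$. If $\eta$ is real and $v(0)\sim\mathcal L(w^0)$, then*

$$v(t)\sim\mathcal L(w_\eta(t)),\qquad \mathbb E\,S(J)=\frac1\pi\int_J\operatorname{Im}w_\eta .$$

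*If instead $\eta\sim\mathcal L(\mathrm i)$ is untruncated and independent of $v(0)$, the same formulas hold with $w_{\mathrm i}$.*

*Proof.* Write $w_\eta=-\dot\psi_\eta/\psi_\eta$ with $\psi_\eta(0)=1$. The quantity $-\operatorname{Im}(\bar\psi\dot\psi)=|\psi|^2\operatorname{Im}w$ is nondecreasing. Thus $\psi_\eta\ne0$ and $\operatorname{Im}w_\eta>0$.

For real $\eta$ the flow consists of real Möbius maps, which send $\mathcal L(w^0)$ to $\mathcal L(w_\eta)$. The flux of this law through infinity is $\operatorname{Im}w_\eta/\pi$.

To average over $\eta$, apply Poisson's formula to the bounded holomorphic functions $\eta\mapsto e^{\mathrm ikw_\eta(t)}$, $k>0$. This gives the law of $v(t)$.

The function $\phi(\eta)=\int_0^tw_\eta=-\log\psi_\eta(t)$ has positive imaginary part. By the Herglotz representation, $\operatorname{Im}\phi(\mathrm i)$ is the Poisson average of $\operatorname{Im}\phi$ plus the nontangential limit $b=\lim_{\eta\to\infty}\phi(\eta)/\eta\ge0$. The transfer matrix is a finite product of pulse matrices and constant-coefficient flows. Hence $\log|\psi_\eta(t)|\le C'(1+|\eta|^{1/2})$, with $C'$ independent of $\eta$. Along $\arg\eta=3\pi/4$ this forces $b=0$. ∎

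### 2.3 Thermodynamic limit

We use local convergence to a tree, in the spirit of Lacker et al. (2023). Instantaneous synapses require a separate argument.

**Proposition 3.** *For fixed $K$ the network is defined for all times, and*

$$S_j(J)\le CK^{3/4}\qquad\text{for }|J|\le1. \tag{3}$$

*As $N\to\infty$, the empirical laws of the spike counts and of the potentials in each population converge in probability to those of a typical neuron. This neuron obeys (1) with $2K$ independent input trains. Each input is distributed as the typical train of its population, and the inputs are independent of the neuron's own $\eta$ and $v(0)$. The typical train of population $a$ has a locally bounded intensity $R_a(t)$.*

*Proof.* Call a train admissible if its spikes are more than $\tau_0=cK^{-3/4}$ apart. For small $c$, (2) excludes two spikes in an interval with $|J|\le\tau_0$ and $\bar n(J)\le4$. So admissible inputs give an admissible output. A finite network can have no first violation of admissibility either. This proves global existence and (3).

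Consider the infinite tree in which each vertex has $K$ inputs of each type and its own independent $\eta$ and $v(0)$. Prescribing admissible trains at some depth upstream of a vertex determines its trajectory. Call the vertex *settled up to $t$* if, for some finite depth, its trajectory on $[0,t]$ does not depend on the prescribed trains.

Fix $T$, and suppose that almost surely all vertices are settled up to some $t\le T$. This holds for $t=0$. For $\tau$ small depending on $K$, a vertex can spike in $(t,t+\tau]$ only if $|v(t)|>1/(4\tau)$. Call such a vertex *ready*.

Condition on the $\eta$ of a vertex and on all data strictly upstream of it. By Lemma 2, $v(t)$ is Lorentzian. Its parameter lies in a compact subset of the upper half-plane depending on $K$ and $T$, because the number and size of the pulses are bounded. The conditional probability of being ready is therefore at most $C_{K,T}\tau$. By successive conditioning, a given upstream path of $l$ vertices is entirely ready with probability at most $(C_{K,T}\tau)^l$.

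Choose $\tau$ with $2KC_{K,T}\tau<1$. The ready cluster upstream of any vertex is then finite almost surely, and it receives no spike from outside during $(t,t+\tau]$. So every vertex is settled up to $t+\tau$, and by induction up to $T$. The root is the typical neuron, and Lemma 2 bounds its intensity.

In the finite graph, the upstream neighbourhoods of two given neurons, to any fixed depth, are disjoint trees with probability tending to one. Their boundary trains are admissible. The two trajectories thus converge to independent typical ones, and a second moment estimate concludes. ∎

Our macroscopic indicators are the rates $R_a(t)$ and the effective input currents

$$I_a^{\rm eff}(t)=\sqrt K\,\big(I+GR(t)\big)_a .$$

### 2.4 Neural mass model at large in-degree

The neural mass model associated with (1) is

$$\dot R_a=2R_aV_a+\frac{\Gamma_aR_a+\sigma_a}{\pi},\qquad \dot V_a=V_a^2-\pi^2R_a^2+\sqrt K(I+GR)_a .$$

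Set $\delta=K^{-1/4}$ and $s=t/\delta$, and denote $d/ds$ by a prime. For $x=(r,u)=(R,\delta V)$ the model becomes $x'=\mathcal F_\delta(x)$, that is,

$$r_a'=2r_au_a+\delta\,\frac{\Gamma_ar_a+\sigma_a}\pi,\qquad u_a'=u_a^2+(I+Gr)_a-\delta^2\pi^2r_a^2. \tag{4}$$

At $\delta=0$ this system is reversible under $(s,u)\mapsto(-s,-u)$. Stability is decided by the terms of order $\delta$, so a useful approximation theorem needs an error $o(\delta)$.

#### 2.4.1 Stationary solution

Theorems 2 and 3 use the following assumption.

**(A)** $G$ is invertible, the balanced rates $\bar R=-G^{-1}I$ are positive, and $B=-2G\operatorname{diag}(\bar R)$ has eigenvalues $\omega_1^2>\omega_2^2>0$.

The balanced state is $\bar x=(\bar R,0)$. Use the coordinates $q_a=\log(r_a/\bar R_a)$ and $q_a'=2u_a+\delta(\Gamma_a+\sigma_a/r_a)/\pi$. Up to $O(\delta^2)$ on compact sets, (4) reads

$$q''=\tfrac12q'^2-B(e^q-1)-2\delta\gamma(q)q',\qquad \gamma_a(q)=\frac{\Gamma_a+2\sigma_a/r_a}{2\pi}. \tag{5}$$

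Products of vectors are componentwise. We write $\gamma_a=\gamma_a(0)$.

#### 2.4.2 Linear stability

Define

$$\Theta=\frac{\omega_1^2+2g_{ee}\bar R_e}{\omega_2^2+2g_{ee}\bar R_e}>1,\qquad k=\frac1{\Theta-1},\qquad h=\frac{2g_{ei}\bar R_i}{\omega_1^2+2g_{ee}\bar R_e}.$$

The eigenvectors of $B$ and their dual basis are

$$\mathbf b_1=(h,1),\quad \mathbf b_2=(h(1+k),k),\qquad \mathbf l_1=(-k/h,1+k),\quad \mathbf l_2=(1/h,-1).$$

Put $q=\sum_j(Z_j+\bar Z_j)\mathbf b_j$ and $q'=\sum_j\mathrm i\omega_j(Z_j-\bar Z_j)\mathbf b_j$. Then (5) becomes

$$Z_j'=\mathrm i\omega_jZ_j+\frac1{2\mathrm i\omega_j}\,\mathbf l_j\cdot\Big[\tfrac12q'^2-B(e^q-1-q)-2\delta\gamma(q)q'\Big]. \tag{6}$$

At $\delta=0$ it is reversed by $Z\mapsto\bar Z$. The eigenvalues at the origin are $\pm\mathrm i\omega_j+\delta\mu_j+O(\delta^2)$, where $\mu_j=-\mathbf l_j\cdot\gamma\mathbf b_j$:

$$\mu_1=k(\gamma_e-\Theta\gamma_i),\qquad \mu_2=k(\gamma_i-\Theta\gamma_e). \tag{7}$$

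Both $\gamma_a$ are positive friction coefficients, yet they destabilize a mode if they are too unequal. This is an instance of the destabilization paradox of Ziegler (1952).

## 3 Results

### 3.1 Validity of the neural mass model

**Theorem 1.** *Let $\mathcal C\subset(0,\infty)^2\times\mathbb R^2$ be compact. There is $K_0$ such that the following holds for all $K\ge K_0$ and all $x^0$ in the interior of $\mathcal C$. There is an absolutely continuous curve $x(s)=(r(s),u(s))$ with $x(0)=x^0$, defined up to the first time $s_*\le\infty$ at which it meets $\partial\mathcal C$. On every interval $J\subset[0,s_*)$ with $|J|\le1$,*

$$\int_J|R(\delta s)-r(s)|\,ds\le K^{-1/3},\qquad \int_J|x'-\mathcal F_\delta(x)|\,ds\le K^{-1/3}. \tag{8}$$

*For $s<s_*$, the typical neuron of population $a$ satisfies*

$$\mathbb P\big(|v(\delta s)-K^{1/4}u_a(s)|>K^{1/20}\big)\le K^{-1/50}. \tag{9}$$

We call $x$ the *macroscopic trajectory* of the network. Its residual $K^{-1/3}=\delta^{4/3}$ is smaller than the friction in (5).

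By Lemma 2, each realization of the inputs gives a point $w$ of the upper half-plane. The mean input is large, but it moves all these points by the same hyperbolic isometry. The heterogeneity brings them together, as it does in globally coupled populations (Pietras et al., 2023). We show that, in a suitable moving frame, this contraction controls the fluctuations produced by the network.

#### 3.1.1 Moving frame

We work in the physical time $t$ and omit the index $a$. Constants may depend on $\mathcal C$. Put $\Lambda=K^{1/100}=\delta^{-1/25}$.

Let $w=w_{\mathrm i}$ be the solution from Lemma 2, driven by the inputs of the typical neuron. The input fluctuations are $dM^b=K^{-1/2}(dn^b-KR_b\,dt)$.

We define deterministic functions $X,Y$ and random complex functions $m$ and $z=z_1+\mathrm iz_2$. With

$$\rho=\mathbb Ez_2,\qquad r=Y\rho/\pi,\qquad \lambda=(\Gamma r+\sigma)/Y,\qquad \kappa=\Lambda\lambda+\sqrt\Lambda,$$

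they solve

$$
\begin{aligned}
\dot X&=X^2-Y^2+I^{\rm eff},\qquad \dot Y=(2X+\Lambda\lambda)Y,\\
dm&=-\kappa m\,dt+Y^{-1}\Big[\sum_bG_{ab}\,dM^b+\mathrm i\Gamma\big(K^{-1/2}dM^a+(R-r)\,dt\big)\Big],\\
\dot z&=Y\big((z+\tilde m)^2+1\big)+\lambda(\mathrm i-\Lambda z)+\sqrt\Lambda\,\tilde m .
\end{aligned} \tag{10}
$$

Initially $X+\mathrm iY=w^0$, $m=0$ and $z=\mathrm i$. Here $\tilde m=m_1+\mathrm im_2$ is the projection of $m$ onto the rectangle $|m_1|\le\Lambda^{-1/8}$, $|m_2|\le\delta$.

For fixed $K$, (3) bounds the variation of $M^b$ deterministically on bounded intervals. Hence $m$ is a locally Lipschitz functional of the past of $(Y,\rho)$ in the uniform norm. Picard iteration for $(X,Y,z)$, with $z$ valued in $L^\infty$, gives a unique local solution.

Substitution shows that

$$z_*=(w-X)/Y-m$$

is continuous, starts at $\mathrm i$, and solves the last equation of (10) with $m$ in place of $\tilde m$.

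Finally, set

$$\beta=\frac{\mathbb E\operatorname{Im}\big[(z+\tilde m)^2\big]}{2\rho},\qquad \bar\beta(t)=\frac1\delta\int_{t-\delta}^t\beta,\qquad V=X+Y\bar\beta,$$

with $\beta=\beta(0)=0$ at negative times. The macroscopic trajectory is $x=(r,\delta V)$.

Let $H(z)=(1+|z|^2)/z_2$. This is twice the hyperbolic cosine of the hyperbolic distance from $z$ to $\mathrm i$. Suppose that $x\in\mathcal C$ on $[0,T]$, and that for both populations and all intervals $J\subset[0,T]$:

- **(B1)** $H(z)\le6\Lambda$ on $[0,T]$, almost surely;
- **(B2)** $\mathbb E\,S(J)^2\le\ell\log^2K$ whenever $|J|\le\ell$ and $\ell\in\{\delta,1/\Lambda\}$;
- **(B3)** $\int_J|R-r|\,dt\le\delta^{7/3}$ whenever $|J|\le\delta$.

These bounds hold for small $T$. The suprema of their left sides are continuous in $T$, by (3) and the local boundedness of $R$. We shall improve each bound strictly, with constants independent of $T$. The estimates also prevent (10) from blowing up, so the bounds persist until $x$ meets $\partial\mathcal C$.

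Note that (B3) implies $\mathbb E\,S(J)\le C\ell$ when $|J|\le\ell$ and $\ell\ge\delta$.

#### 3.1.2 Confinement

We have $|z|\le H$ and $1/z_2\le H$. Since $r\asymp1$, we also have $\lambda\asymp\rho\asymp1/Y$. By (B1), $\rho\ge c/\Lambda$ and $|\beta|\le C\Lambda$. Averaging (10) gives

$$\dot\rho=2Y\rho\beta+\lambda(1-\Lambda\rho)+\sqrt\Lambda\,\mathbb Em_2 . \tag{11}$$

The right side is at most $C\Lambda+C\rho-c\Lambda\rho^2$. Therefore

$$c/\Lambda\le\rho,\ \lambda,\ 1/Y\le C,\qquad |\dot\rho|\le C\Lambda,\qquad |\dot z|\le C\Lambda^3. \tag{12}$$

We now differentiate $H$ along the last equation of (10).

- The field $Y(z^2+1)$ conserves $H$.
- The field $\lambda(\mathrm i-\Lambda z)$ contributes $\lambda[-\Lambda H+(2\Lambda-H)/z_2+2]$. This is at most $-\Lambda\lambda H/2$ when $H\ge2\Lambda$.
- The fields $1$ and $z$ change $\log H$ at rate at most one. So the terms containing only $m_1$ change it at rate at most $\mathcal E=C\Lambda^{-1/8}(Y+\sqrt\Lambda)$.
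- The terms containing $m_2$ have size $O(\Lambda^2\delta)$, and $|\nabla\log H|\le1/z_2$. They are absorbed in $\mathcal E$.

To compensate for large values of $Y$, introduce $\bar\theta=\mathbb E\arg(z+\mathrm i)\in(0,\pi)$. We have

$$\operatorname{Im}\frac{z^2+1}{z+\mathrm i}=z_2-1,\qquad \operatorname{Im}\frac{\mathrm i-\Lambda z}{z+\mathrm i}=\frac{(1+\Lambda)z_1}{|z+\mathrm i|^2}\le\Lambda .$$

Since $|z+\mathrm i|\ge\max(1,|z|)$, it follows that $\dot{\bar\theta}\le\pi r-Y+\Lambda\lambda+\mathcal E$. Whenever $H\ge2\Lambda$,

$$\frac d{dt}\Big(\log H+\frac{\bar\theta}4\Big)\le-\frac{\Lambda\lambda+Y}4+\frac{\pi r}4+2\mathcal E<0 .$$

The last inequality holds because $\lambda Y\ge c$ gives $\Lambda\lambda+Y\ge c(Y+\sqrt\Lambda)$. Since $H=2$ initially, we get $H\le2\Lambda e^{\pi/4}<5\Lambda$. This improves (B1).

#### 3.1.3 Current fluctuations

We use Rosenthal's (1970) inequality. For $K$ independent copies $U_l$ of a centred variable $U$, and $p\ge2$,

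$$\Big\|\sum_lU_l\Big\|_p\le C_p\big(K^{1/2}\|U\|_2+K^{1/p}\|U\|_p\big).$$

Fix $p=10^5$. Let $J=[t_0,t_1]\subset[0,T]$ have length at most $1/\Lambda$. The inequality, with (3) and (B2), gives $\|\bar n(J)\|_p\le C$. Then (2) gives $\|S(J)\|_p\le CK^{3/8}$.

Let $0\le f\le1$ be deterministic. A second application gives, for each $t\in J$,

$$\Big\|\int_{t_0}^tf\,dM^b\Big\|_p\le C\big(\Lambda^{-1/2}\log K+K^{1/p-1/8}\big).$$

This integral is the difference of two nondecreasing functions of $t$. Choose $K$ grid points between which the deterministic one increases by at most $CK^{-1/2}$. Taking the maximum over the grid costs a factor $K^{1/p}$. Hence

$$\Big\|\sup_{t\in J}\Big|\int_{t_0}^tf\,dM^b\Big|\Big\|_p\le C\Lambda^{-2/5}. \tag{13}$$

Divide $[0,T]$ into consecutive intervals $J_j$ of length $1/\Lambda$, the last possibly shorter. Put $\rho_j=\max_{J_j}\rho$ and $\kappa_j=\int_{J_j}\kappa\le C$. On a complete interval, (12) shows that $\rho\ge\rho_j/2$ for a time at least $c\rho_j/\Lambda$. Thus

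$$\kappa_j\ge c\rho_j^2+\Lambda^{-1/2}\ge c\Lambda^{-1/4}\rho_j .$$

Let $W^b(t)=\int_0^te^{-\int_{t'}^t\kappa}\,Y(t')^{-1}dM^b(t')$. Split this integral along the $J_j$ and apply (13) to each piece:

$$\Big\|\sup_{J_l}|W^b|\Big\|_p\le C\Lambda^{-2/5}\Big(1+\Lambda^{1/4}\sum_{j<l}\kappa_je^{-(\kappa_j+\dots+\kappa_{l-1})}\Big)\le C\Lambda^{-3/20}. \tag{14}$$

The sum is at most one, being a lower Riemann sum for $\int_0^\infty e^{-y}dy$.

Now $m=\sum_bG_{ab}W^b+\mathrm i\Gamma\delta^2W^a+\mathrm i\bar m$, where $\bar m=\mathbb E\operatorname{Im}m$ solves

$$\dot{\bar m}=-\kappa\bar m+\Gamma(R-r)/Y. \tag{15}$$

By (B3), $|\bar m|\le C\delta^{4/3}$. Define the event

$$\mathcal A_t=\{m=\tilde m\text{ on }[t-2\Lambda^3,t]\cap[0,T]\}.$$

Since $3/20-1/8=1/40$, Markov's inequality and (14) give

$$\mathbb P(\mathcal A_t^c)\le C\Lambda^{4-p/40}\le K^{-10}. \tag{16}$$

Finally, (B2) with $\ell=\delta$ bounds the variance of the forcing of $m$ over short intervals. As the projection is 1-Lipschitz,

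$$\mathbb E|\tilde m(t)-\tilde m(t')|\le C\sqrt\delta\log K\qquad\text{for }|t-t'|\le\delta . \tag{17}$$

#### 3.1.4 Spike counts

For the real typical neuron, $\chi=(v-X)/Y-\operatorname{Re}m$ passes through infinity exactly at the spikes. Let $J$ have right endpoint $t$ and length at most $\ell\in\{\delta,1/\Lambda\}$. On $\mathcal A_t$, within $J$,

$$d\chi=\big[Y((\chi+m_1)^2+1)-\Lambda\lambda\chi+\sqrt\Lambda\,m_1\big]dt+\frac\eta Y\Big(\frac\Gamma K\,dn^a+\sigma\,dt\Big).$$

The bracket is a quadratic polynomial in $\chi$ with coefficients $O(\Lambda)$. An integrating factor comparable to one removes its linear term. Lemma 1 and $\Lambda\ell\le1$ then give

$$S(J)^2\le CS(J)+C|\eta|\,(\ell+\bar n(J)).$$

The truncation gives $\mathbb E|\eta|\le C\log K$, and $\eta$ is independent of $\bar n$. On $\mathcal A_t^c$ use (3) and (16). Altogether $\mathbb E\,S(J)^2\le C\ell\log K$, which improves (B2).

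#### 3.1.5 Loss of memory

Large fluctuations may eventually occur, so we must show that they are forgotten. We claim that on $\mathcal A_t$,

$$|z_*-z|\le e^{-c\Lambda}\quad\text{on }[t-\delta,t]\cap[0,T]. \tag{18}$$

If $t\le2\Lambda^3$, then $z_*=z$ by uniqueness. Otherwise put $t_0=t-2\Lambda^3$. On $[t_0,t]$ the two functions solve the same equation, so we may assume that they never coincide there. Define

$$P=\frac{z_2}{z_*-z},\qquad D=|P|^2-\operatorname{Im}P=\frac{z_2\operatorname{Im}z_*}{|z_*-z|^2},\qquad \nu=\frac{\lambda+\big(2Y(z_1+m_1)+\sqrt\Lambda\big)m_2}{z_2}.$$

By (B1) and (12), $c\Lambda^{-2}\le\nu\le C\Lambda$. Differentiation gives

$$\dot P=-Yz_2+\big(\nu-2\mathrm iY(z_2+m_2)\big)P, \tag{19}$$

$$\dot D=\nu D+\nu|P|^2+2Ym_2\operatorname{Re}P\ \ge\ \nu D+\tfrac12\nu|P|^2-C\Lambda^4\delta^2. \tag{20}$$

Since $\operatorname{Im}w>0$, we have $\operatorname{Im}z_*\ge-\delta$. If $\operatorname{Im}z_*<0$, then $|z_*-z|\ge z_2$. In all cases $D\ge-C\Lambda\delta$.

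Multiply (19) by $\sin\pi(\cdot-t_0)$ and integrate by parts over $[t_0,t_0+1]$. We have $Yz_2\ge c/\Lambda$, and the coefficient of $P$ is $O(\Lambda^2)$. Hence $\int_{t_0}^{t_0+1}|P|\ge c\Lambda^{-3}$. By (20),

$$D(t_0+1)\ge c\Lambda^{-8}-C\Lambda^2\delta\ge c'\Lambda^{-8}.$$

From then on, (20) gives $\dot D\ge c\Lambda^{-2}D$. So $D\ge e^{c\Lambda}$ on $[t-\delta,t]$, and (18) follows.

#### 3.1.6 Population rate

By Lemma 2, $\hat R=\mathbb E\operatorname{Im}w/\pi$ is the rate of a neuron with typical inputs and untruncated $\eta$. Let $|J|\le\delta$. The values $|\eta|>K^{3/4}$ have probability at most $K^{-3/4}$. By (2), they contribute at most $K^{-3/4}+C\delta K^{-3/8}$ to the mean spike count in $J$. Thus $\int_J|R-\hat R|\le C\delta^{5/2}$.

Now set

$$\varepsilon=R-r-\frac{Y\bar m}\pi=(R-\hat R)+\frac Y\pi\,\mathbb E\operatorname{Im}(z_*-z).$$

Let $t$ be the right endpoint of $J$. On $\mathcal A_t$, the last term is controlled by (18). On the complement, use

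$$Y|\operatorname{Im}(z_*-z)|\le\operatorname{Im}w+C\Lambda^2+C\Lambda|m|.$$

Lemma 2, (2) and (3) give the deterministic bound $\int_J\operatorname{Im}w\le CK$. By (14), (16) and Cauchy–Schwarz, the complement contributes at most $K^{-4}$. Hence $\int_J|\varepsilon|\le C\delta^{5/2}$.

Equation (15) can be rewritten as

$$\dot{\bar m}=-(\kappa-\Gamma/\pi)\bar m+\Gamma\varepsilon/Y .$$

Since $\kappa-\Gamma/\pi\ge1$, we obtain $|\bar m|\le C\delta^{3/2}$. Therefore

$$\int_J|R-r|\,dt\le C\Lambda\delta^{5/2}=o(\delta^{7/3}). \tag{21}$$

This improves (B3) and closes the continuity argument.

#### 3.1.7 Macroscopic equations

From (12) and (17), $|\beta(t)-\beta(t')|\le C\Lambda^3\sqrt\delta$ when $|t-t'|\le\delta$. Hence

$$|\beta-\bar\beta|+\delta|\dot{\bar\beta}|\le C\Lambda^3\sqrt\delta .$$

Differentiate $r=Y\rho/\pi$ and $V=X+Y\bar\beta$ using (10) and (11):

$$
\begin{aligned}
\dot r&=2rV+\frac{\Gamma r+\sigma}\pi+\Big[2rY(\beta-\bar\beta)+\frac{Y\sqrt\Lambda}{\pi}\,\mathbb Em_2\Big],\\
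\dot V&=V^2+I^{\rm eff}+\Big[Y\dot{\bar\beta}+\Lambda\lambda Y\bar\beta-Y^2(1+\bar\beta^2)\Big].
\end{aligned}
$$

The brackets are $O(\Lambda^4\delta^{1/2})$ and $O(\Lambda^4\delta^{-1/2})$. Passing to $s=t/\delta$ and $u=\delta V$ multiplies them by $\delta$ and $\delta^2$ respectively. Both become $O(\Lambda^4\delta^{3/2})=O(K^{-67/200})$. Together with (21), this proves (8).

On $\mathcal A_t$ we have $|w-V|\le C\Lambda^2$. Conditioning on $|\eta|\le K^{3/4}$ at most doubles probabilities. By Lemma 2 and (16), the probability in (9) is at most $C\Lambda^2K^{-1/20}\le K^{-1/50}$. Theorem 1 is proved. ∎

### 3.2 Weakly damped reversible maps

By (8) and Gronwall's inequality, on any interval of bounded length in $s$, the macroscopic trajectory stays within $C\delta^{4/3}$ of a solution of (5). It therefore gives pseudo-orbits, with errors $C\delta^{4/3}$, for time-$\tau$ maps and for return maps to transversal sections.

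Errors of this size can displace an attractor by $\delta^{1/3}$. At that distance the nonlinear terms are much larger than the friction. We control them by reversibility, using a version of the reversible Birkhoff normal form (Moser, 1973; see also Devaney, 1976).

A map $F$ is *reversible* if $\mathcal RF\mathcal R=F^{-1}$ for a linear involution $\mathcal R$. Points fixed by $\mathcal R$ are *symmetric*. We consider smooth maps of the form

$$F(\alpha,\xi)=\big(\alpha+O(|\xi|),\ L_\alpha\xi+O(|\xi|^2)\big),\qquad L_\alpha=\operatorname{diag}\big(e^{\mathrm i\varphi_j(\alpha)}\big),\qquad \mathcal R(\alpha,\xi)=(\alpha,\bar\xi). \tag{22}$$

Here $\xi\in\mathbb C^n$, and the real variable $\alpha$ may be absent. We call (22) *nonresonant* if $l\cdot\varphi\notin2\pi\mathbb Z$ for all integer vectors with $0<|l|_1\le6$.

Two elementary facts will bring our return maps to this form.

**(R1)** If $y$ and $F(y)$ are symmetric, then $F^2(y)=y$. So $\mathrm{id}+F$ takes the same value at $y$ and at $F(y)$. Wherever $\mathrm{id}+F$ is injective, $y$ is therefore a fixed point.

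**(R2)** Suppose $F$ acts on $\mathbb R^3$ and the symmetric points form a plane. Suppose also that $F$ has a curve of symmetric fixed points with a non-real pair of multipliers. Straighten the curve within the plane. The normal block of $DF$ is then reversed by $\operatorname{diag}(1,-1)$, so it has determinant one and equal diagonal entries. Rescaling $\operatorname{Im}\xi$ makes it a rotation, which gives (22).

**Lemma 4.** *If (22) is nonresonant, there are smooth functions $\mathcal X=\alpha+O(|\xi|)$ and $\mathcal J=|\xi|^2+O(|\xi|^3)$ that change by $O(|\xi|^7)$ under $F$.*

*Proof.* Start from $\Phi=\alpha$ or $\Phi=|\xi|^2$. Suppose that $\Phi\circ\mathcal R=\Phi$ and $\Phi\circ F-\Phi=f+O(|\xi|^{j+1})$. Here $f$ is homogeneous of degree $j\le6$ in $(\xi,\bar\xi)$, with coefficients depending on $\alpha$.

Reversibility gives $(\Phi\circ F-\Phi)\circ\mathcal R=-(\Phi\circ F-\Phi)\circ F^{-1}$. Hence $f\circ\mathcal R=-f\circ L^{-1}$. By nonresonance, the $L$-invariant monomials of degree $j$ are products of the $|\xi_l|^2$. They are also $\mathcal R$-invariant, so they do not occur in $f$.

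The equation $g-g\circ L=f$ thus has a unique homogeneous solution without invariant monomials. The function $g\circ\mathcal R$ solves the same equation, so it equals $g$. Replacing $\Phi$ by $\Phi+g$ raises $j$ by one. ∎

**Lemma 5.** *Let $F_\delta$ be a smooth family of maps, with $F_0$ of the nonresonant form (22). Let $y_\delta$ be a smooth family of fixed points, with $y_0\in\{\xi=0\}$ and with all multipliers of modulus at most $1-c\delta$ for small $\delta>0$. If $|y^0-y_0|\le C\delta^{1/4}$ and $|y^{l+1}-F_\delta(y^l)|\le C\delta^{4/3}$, then for small $\delta$*

$$|y^l-y_0|\le C'\big(e^{-c'\delta l}|y^0-y_0|+\delta^{1/3}\big)\qquad\text{for all }l .$$

*Proof.* Put $Q=(\mathcal X-\mathcal X(y_0))^2+\mathcal J$, omitting the first term if $\alpha$ is absent. Its quadratic part is positive definite and invariant under $DF_0(y_0)$.

The multipliers are simple. We may therefore choose eigencoordinates centred at $y_\delta$, smooth in $\delta$, and normalized so that at $\delta=0$ we have $Q=|y|^2+O(|y|^3)$. Regard $Q$ as a fixed function of these coordinates.

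The quadratic part of $Q\circ F_\delta-Q$ is at most $-c\delta|y|^2$. The remainder is $O(|y|^7)$ at $\delta=0$, and its $\delta$-derivative is $O(|y|^3)$. Thus

$$Q\circ F_\delta-Q\le-c\delta|y|^2+C\delta|y|^3+C|y|^7 .$$

The first term dominates when $|y|=O(\delta^{1/4})$. Since $\sqrt Q$ is Lipschitz,

$$\sqrt{Q(y^{l+1})}\le(1-c'\delta)\sqrt{Q(y^l)}+C\delta^{4/3}.$$

Iterate, and use $|y_\delta-y_0|=O(\delta)$. ∎

The proof is an induction on $l$. When we apply it to the macroscopic trajectory, with $\mathcal C$ a neighbourhood of the orbit in question, it therefore also shows that $s_*=\infty$.

### 3.3 Asynchronous regime

**Theorem 2.** *Assume (A), and that $l\omega_1/\omega_2\notin\mathbb Z$ for $l=1,\dots,6$. For all large $K$ the following hold.*

*(a) If $1/\Theta<\gamma_e/\gamma_i<\Theta$ and $|x^0-\bar x|\le K^{-1/16}$, then for all $t\ge0$*

$$|x(t/\delta)-\bar x|\le C\big(e^{-ct}|x^0-\bar x|+K^{-1/12}\big).$$

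*(b) If $\gamma_e/\gamma_i\notin[1/\Theta,\Theta]$, there is an initial state within $CK^{-1/80}$ of $\bar x$ whose macroscopic trajectory reaches a distance $c$ from $\bar x$ at a time $t\le C\log K$.*

*Proof.* (a) By (7), $\mu_1$ and $\mu_2$ are negative. For small fixed $\tau$, the time-$\tau$ map of (6) at $\delta=0$ has the nonresonant form (22), with $\xi=(Z_1,Z_2)$. Apply Lemma 5.

(b) Suppose $\mu_1>0$, so that $\mu_2<0$. In the other case exchange the indices. The hypothesis also excludes $l\omega_2/\omega_1\in\mathbb Z$ for $l\le6$.

Change the $Z_j$ linearly, by $O(\delta)$, so that they diagonalize the linear part. Put $Z_1=\alpha e^{\mathrm i\theta}$ and $Z_2=\alpha\xi$. The return map $F_\delta(\alpha,\xi)$ to $\theta=0$ is smooth through $\alpha=0$. With $T_1=2\pi/\omega_1$, it has the form

$$\alpha\mapsto\alpha\big(e^{T_1\mu_1\delta+O(\delta^2)}+O(\alpha)\big),\qquad \xi\mapsto e^{T_1(\mathrm i\omega_2+(\mu_2-\mu_1)\delta)+O(\delta^2)}\xi+O(\alpha).$$

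Let $\delta=0$. For small $\alpha$, the implicit function theorem gives a real $\xi$ whose image is real. By (R1), these points form a curve of fixed points. By (R2), $F_0$ takes the nonresonant form (22) after a change of $\xi$ that is the identity at $\alpha=0$.

On $\alpha=0$ the map $F_0$ is exactly a rotation, so the corrections built in Lemma 4 vanish there. Expanding in $\delta$ gives

$$
\begin{aligned}
\mathcal X\circ F_\delta-\mathcal X&=\delta\big(T_1\mu_1\alpha+O(\alpha^2)\big)+O(\delta|\xi|+\delta^2+|\xi|^7),\\
\mathcal J\circ F_\delta-\mathcal J&=\delta\operatorname{Re}(b(\alpha)\xi)+\delta|\xi|^2\big(2T_1(\mu_2-\mu_1)+O(\alpha+|\xi|)\big)+O(\delta^2+|\xi|^7),
\end{aligned}
$$

where $b$ is smooth and $b(0)=0$. Replace $\mathcal J$ by $\mathcal J_\delta=\mathcal J+\delta\operatorname{Re}\big(b\xi/(1-e^{\mathrm i\varphi})\big)$. This removes the term linear in $\xi$ and preserves the form of the others.

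Fix a small $\alpha_0$, and start at $\alpha=2\delta^{1/20}$, $\xi=0$. While $\delta^{1/20}\le\alpha\le\alpha_0$, the error per return in these coordinates is $O(\delta^{4/3-1/20})=o(\delta^{5/4})$.

Suppose $\mathcal J_\delta\le\delta^{1/2}$, so that $|\xi|\le2\delta^{1/4}$. The next value of $\mathcal J_\delta$ is then at most $(1-c\delta)\delta^{1/2}+o(\delta^{3/2})$, so the bound persists. Meanwhile $\mathcal X$ is multiplied by at least $1+c\delta$ at each return. Hence $\alpha$ reaches $\alpha_0$ after $O(\delta^{-1}\log K)$ returns, each lasting a physical time $O(\delta)$. ∎

Bi et al. use the couplings

$$g_{ee}=0.27,\quad g_{ei}=0.96286,\quad g_{ie}=0.3,\quad g_{ii}=0.953939, \tag{23}$$

with positive currents and $I_e/I_i=1.02$. For these values, $\omega_1/\omega_2\approx9.233$ and $\Theta\approx10.93$. With $\sigma_a=0$, part (a) applies whenever $0.33\le\Delta_e/\Delta_i\le38$.

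### 3.4 Collective oscillations

**Theorem 3.** *Let $\mathsf p_0$ be a choice of the parameters $(g,I,\Gamma,\sigma)$ satisfying (A) and*

$$\omega_1=2\omega_2,\qquad I_e\ne I_i,\qquad \frac{\gamma_e}{\gamma_i}>\Theta\ge\frac{1+\sqrt3}2 .$$

*Let $\mathsf p$ be sufficiently close to $\mathsf p_0$, with $\omega_1\ne2\omega_2$. Then $x'=\mathcal F_0(x)$ has a periodic solution $x^*=(r^*,u^*)$, with both rates nonconstant, whose orbit $\mathcal O$ has the following property. For all large $K$, if $\operatorname{dist}(x^0,\mathcal O)\le K^{-1/16}$, the macroscopic trajectory of the network satisfies*

$$\operatorname{dist}\big(x(t/\delta),\mathcal O\big)\le C\big(e^{-ct}\operatorname{dist}(x^0,\mathcal O)+K^{-1/12}\big)\qquad\text{for all }t\ge0 .$$

*The orbit $\mathcal O$ and the constants depend on $\mathsf p$ but not on $K$.*

The hypotheses can be met with the couplings (23). Writing $y=\bar R_e/\bar R_i$, the resonance condition is

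$$25(g_{ei}g_{ie}-g_{ee}g_{ii})\,y=4(g_{ii}-g_{ee}y)^2 .$$

Its root $y\approx1.516$ gives $I_e/I_i\approx1.109$ and $\Theta\approx1.630$. The heterogeneities $\Delta_e=2$ and $\Delta_i=0.3$, also used by Bi et al., give $\gamma_e/\gamma_i\approx1.887>\Theta$. One may instead take $\Gamma_a=0$ and $\sigma_e/\bar R_e>\Theta\sigma_i/\bar R_i$.

#### 3.4.1 Resonant interaction of the two modes

The fast mode grows and the slow mode decays. We show that the resonance transfers the growth of the first to the second, and so saturates it.

Put $\chi_0=h(1+k)-k$. Then $\mathbf l_1\cdot\mathbf b_2^2=-k(1+k)\chi_0$ and $\mathbf l_2\cdot\mathbf b_1\mathbf b_2=\chi_0$. If $\chi_0$ vanished, $(1,1)$ would be an eigenvector of $B$. This is impossible, because $B(1,1)^T=2I$ and $I_e\ne I_i$.

At $\mathsf p_0$, the resonant quadratic terms of (6) are $-\mathrm ic_1Z_2^2$ in the first equation and $-\mathrm ic_2Z_1\bar Z_2$ in the second, with

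$$c_1=\frac{\omega_1^2+\omega_2^2}{4\omega_1}\,k(1+k)\chi_0,\qquad c_2=\frac{\omega_1-\omega_2}2\,\chi_0 .$$

In particular $c_1c_2>0$. We keep $c_1$ and $c_2$ fixed at these values.

Let $\epsilon=\omega_1-2\omega_2$ and write $\delta=\epsilon d$. Introduce the coordinates

$$\theta=\arg Z_2,\qquad c_2Z_1e^{-2\mathrm i\theta}=\epsilon(y_1+\mathrm iy_2),\qquad c_1c_2|Z_2|^2=\epsilon^2y_3 .$$

For $y_3>0$, both $y'$ and $\theta'-\omega_2$ equal $\epsilon$ times smooth functions of $(y,\theta,d,\mathsf p)$. The return map to $\theta=0$ is therefore

$$F=\mathrm{id}+\epsilon\,\mathcal G(y,d,\mathsf p),$$

with $\mathcal G$ smooth. At $d=0$ it is reversed by $y_2\mapsto-y_2$.

Write $\mu=\mu_1$ and $\nu=-\mu_2$ for the values at $\mathsf p_0$. Averaging over $\theta$ gives

$$\mathcal G(y,d,\mathsf p_0)=\frac{2\pi}{\omega_2}
\begin{pmatrix}d\mu y_1-(1+2y_1)y_2\\ d\mu y_2+(1+2y_1)y_1-y_3\\ 2y_3(y_2-d\nu)\end{pmatrix}. \tag{24}$$

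This is the classical model of a growing wave coupled to its damped subharmonic (Vyshkind and Rabinovich, 1976; Wersinger et al., 1980). We include the stability calculation that we need.

By (7), $\mu>0$ and $\nu-\Theta\mu=k(\Theta^2-1)\gamma_i>0$. Hence $\nu/\mu>(1+\sqrt3)/2$. Put $n_0=2\nu-\mu>0$. The field (24) vanishes at

$$y_1=-\nu/n_0,\qquad y_2=d\nu,\qquad y_3=\mu\nu\,(n_0^{-2}+d^2).$$

Omitting the factor $2\pi/\omega_2$, the characteristic polynomial there is

$$\zeta^3+2d(\nu-\mu)\zeta^2+\Omega^2\zeta+\frac{2d\mu\nu}{n_0}+O(d^2),\qquad \Omega^2=\frac{\mu(4\nu+\mu)}{n_0^2}.$$

Up to $O(d^2)$, its roots are

$$-d\,\frac{2\nu n_0}{4\nu+\mu},\qquad \pm\mathrm i\Omega-d\,\frac{2\nu^2-2\mu\nu-\mu^2}{4\nu+\mu}. \tag{25}$$

Both fractions are positive.

#### 3.4.2 Proof of Theorem 3

We continue this zero to $\mathsf p$ near $\mathsf p_0$ with $\epsilon\ne0$.

First take $d=0$. On $y_2=0$, solve $\mathcal G_2=0$ for $y_3$ by the implicit function theorem. Since $F$ is $C^1$-close to the identity, (R1) shows that the solutions form a curve of symmetric fixed points, parametrized by $y_1$.

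Next, for small $d$, solve $\mathcal G_2=\mathcal G_3=0$ for $(y_2,y_3)$. This is possible because $y_3>0$. At $d=0$ we recover the curve just found, so the remaining equation is

$$\mathcal G_1=d\cdot f(y_1,d,\mathsf p)=0,$$

with $f$ smooth. At $\mathsf p_0$, $f$ is a positive multiple of $-n_0y_1-\nu$, which has a simple zero. We obtain fixed points $y(d,\mathsf p)$ that are smooth through $d=0$.

Their multipliers are $1+\epsilon\zeta$, where $\zeta$ runs over the simple eigenvalues of $D_y\mathcal G$. At $d=0$, (R2) shows that the multipliers are $1$ and $e^{\pm\mathrm i\varphi}$. By (25), $|\varphi|\asymp|\epsilon|$. This angle is small and nonzero, so $F$ has the nonresonant form (22).

For $d\ne0$, write

$$|1+\epsilon\zeta|^2-1=\epsilon\big(2\operatorname{Re}\zeta+\epsilon|\zeta|^2\big).$$

The bracket vanishes at $d=0$. Its $d$-derivative is negative, by (25) and continuity in $\mathsf p$. Since $\epsilon d=\delta$, all multipliers have modulus at most $1-c\delta$, for either sign of $\epsilon$.

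Now fix $\mathsf p$, and let $x^*$ be the periodic solution through $y(0,\mathsf p)$. Lemma 5 gives the stated estimate at the returns, and Gronwall's inequality gives it in between.

Finally, as $\mathsf p\to\mathsf p_0$ with $\epsilon$ of fixed sign, $q_a/\epsilon$ along $x^*$ converges to a trigonometric polynomial in $\theta$. It is nonconstant, because $y_3>0$ and $\mathbf b_2$ has no zero component. So both rates oscillate. ∎

#### 3.4.3 Frequency, rates and currents at large in-degree

Let $T^*$ be the return time of $x^*$, and let $\langle\cdot\rangle$ denote the average over this period.

**Corollary.** *In the setting of Theorem 3, after a transient of duration $O(\log K)$, each cycle lasts $K^{-1/4}\big(T^*+O(K^{-1/12})\big)$. Averaged over a cycle, the network rates and currents are*

$$\overline{R}=\bar R-G^{-1}\langle u^{*2}\rangle+O(K^{-1/12}),\qquad \overline{I_a^{\rm eff}}=-\sqrt K\,\big(\langle u_a^{*2}\rangle+O(K^{-1/12})\big),$$

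*where $\bar R=-G^{-1}I$ on the right is the balanced value and $\langle u_a^{*2}\rangle>0$ for both populations.*

*Proof.* After the transient, each cycle is within $O(K^{-1/12})$ of $x^*$, including its time parametrization. By (8), the cycle average of $R$ is $\langle r^*\rangle+O(K^{-1/12})$. Averaging the second equation of (4) at $\delta=0$ gives

$$I+G\langle r^*\rangle=-\langle u^{*2}\rangle .$$

The function $u_a^*=(\log r_a^*)'/2$ does not vanish identically, since $r_a^*$ is nonconstant. ∎

## 4 Discussion

### 4.1 Asynchronous regime

At large in-degree, the current fluctuations of network (1) do not move the stability thresholds predicted by the neural mass model. Under the assumptions of Theorem 2, these thresholds involve only the ratio of the two heterogeneities. Too much excitatory heterogeneity destabilizes the fast mode, in qualitative agreement with Bi et al. Too much inhibitory heterogeneity destabilizes the slow mode.

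For their couplings and current ratio, the pairs $(\Delta_e,\Delta_i)=(1.58,0.3)$ and $(2,0.3)$ both lie inside the stable window. In network (1), any fluctuation-driven oscillation that grows out of the balanced state then has macroscopic amplitude $O(K^{-1/12})$. To this extent their expectation is confirmed. Other attractors may coexist with that state.

### 4.2 Coherent dynamics

Theorem 3 shows that COs need not disappear. The fraction of neurons firing in one cycle does vanish, since it is $O(K^{-1/4})$. But the cycle shortens in the same proportion, and the modulation of the rate remains finite. By (9), almost all membrane potentials follow a common oscillation of amplitude of order $K^{1/4}$.

This oscillation also explains why bounded rates do not force balance. The term $v^2$ in (1) rectifies it into a depolarizing drive of order $\sqrt K$, and the network compensates with an excess of inhibition. This offers a mechanism for the increasingly negative currents that Bi et al. measured at nearly constant rates.

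### 4.3 Limitations and future developments

The results take $N\to\infty$ before $K\to\infty$, and our estimates require very large $K$. They do not describe the range $K\le10^4$ in which fluctuation-driven COs were simulated. The basins of attraction that we establish shrink with $K$. We prove that the network stays near an equilibrium or a periodic orbit, and not that it becomes exactly stationary or periodic.

Heterogeneity in the in-degrees themselves is not covered, since Lemma 2 needs a parameter that can be varied without changing the input trains. Whether quasi-periodic motion and coherent chaos persist as $K\to\infty$ also remains open. For network (1), Theorem 1 offers a way to address this through the four-dimensional system (4).
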